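# Evaluating Policies in Manipulable Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation in centralized markets that are not strategy-proof, where a reform changes how everyone applies. We derive the sharp identified set for the Marginal Policy Effect (MPE) from a single market. It is a point exactly when the mechanism is strategy-proof to first order along the reform. Under deferred acceptance with limited lists it can be the whole real line. We then remove this obstacle without changing the allocation rule, by showing each applicant her own lottery number among decoys. The MPE becomes an instrumental variables estimand, and a pilot covering an arbitrarily small share of applicants identifies the effects of large reforms as well. The design is rate optimal: if $n$ applicants each receive $\delta\le n^{-1/3}$ nats of information, the minimax mean squared error over all disclosure rules and estimators is of order $\min\{1,1/(n\delta)\}$.

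## 1 Introduction

Many centralized markets reward strategy. School districts cap the number of schools a family may list, or favor those who rank a school first. An applicant must then weigh how much she wants a seat against her chance of getting it. A policy that changes the competition for seats, such as a subsidy or an information campaign, changes the applications of people it never reaches.

Arkhangelsky and Rutgers (2025), henceforth AR, showed that one market suffices to identify the MPE, the derivative of the average outcome with respect to a policy, including equilibrium spillovers. Their argument requires that reports not respond to the competition. In their Section 5.4 they discuss mechanisms where reports do respond, and anticipate only partial identification. This paper settles that question for cutoff mechanisms with lotteries. We determine what the usual data reveal, how to recover the rest from the same market, and how much information this takes.

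The first result is the sharp identified set. The missing quantities are the numbers and outcomes of applicants who are nearly indifferent between two reports, and the data place no restriction on them. The MPE is point identified if and only if the reform moves none of these margins of indifference. If it pushes applicants across one margin in both directions, every real number is consistent with the data, even with binary outcomes.

Our main result is that the market's own lottery can supply the missing variation. Show each applicant $m$ numbers for each school, one of which is her true lottery number. Priorities, capacities and the distribution of the lottery stay as they were. But if $Z_k$ of her numbers for school $k$ pass its cutoff, her chance of passing is $Z_k/m$. She applies, and is assigned, exactly as she would be in a market with those cutoffs. One market thus contains a random sample of counterfactual markets, with strategic responses included. The separation principle of AR returns in the form

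$$\mathrm{MPE}=\mathbb E\big[(Y-v\cdot \mathbf A)\,s(W)\big],$$

where $s(W)$ is the direction of the reform, $\mathbf A$ is the vector of assignment indicators, and $v$ is the coefficient from an instrumental variables (IV) regression of $Y$ on $\mathbf A$ with instruments $Z$. The restriction to local reforms also disappears. An arbitrarily small pilot identifies all equilibria of the original market, and their welfare, under every distribution of the policy instrument.

No disclosure rule does better, up to constants. For small information budgets, the minimax mean squared error for the MPE of the original market is the reciprocal of the total information disclosed. For deferred acceptance, the upper bound extends, up to a logarithm, to Bayes–Nash equilibria of a single finite market.

These results have limits. The number of goods is fixed. Applicants understand their signals and anticipate the cutoffs. Signals affect outcomes only through assignments, and there are no peer effects.

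The closest work on equilibrium policy evaluation restricts the response of reports. Munro (2026) identifies global effects when reports are policy invariant, and gives sensitivity bounds for real-valued reports otherwise. Bengtsson and Engström (2026) show that a multi-treatment IV coefficient is the equilibrium value of a seat when applications stay fixed. Our formula for $v$ uses the same algebra, with an instrument that also moves applications. Bertanha, Luflade and Mourifié (2026) allow strategic reports and bound effects at cutoffs conditional on true preferences.

We take the model of reporting as a choice among lotteries from Agarwal and Somaini (2018), who explain how variation in the available lotteries reveals preferences. Agarwal, Hodgson and Somaini (2025) combine choices and outcomes using excluded shifters. Learning equilibrium effects from individual mean-zero perturbations is due to Wager and Xu (2021) and Munro, Kuang and Wager (2025), who perturb payments and prices. We produce such perturbations through information alone, by splitting beliefs as in Kamenica and Gentzkow (2011). Varying a subject's known probability of treatment appears in Chassang, Padró i Miquel and Snowberg (2012). Artemov and Pan (2026) and Naghizadeh and Wang (2026) study how revealing lottery numbers affects behavior and welfare, whereas our interest is in what it identifies.

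Section 2 sets up the model and Section 3 states the main results. Section 4 works through examples. Section 5 treats finite markets and other priority structures, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Framework

### 2.1 Environment

There is a continuum of agents, $K\ge2$ goods with capacities $q=(q_1,\dots,q_K)$, and an outside option $0$. A policy instrument $W$ takes finitely many values. It has distribution $\lambda$ and is assigned independently of the agent's type. The baseline distribution $\lambda_0$ has full support.

A type consists of utility vectors $u(w)\in\mathbb R^K$ and potential outcomes $Y(w,a)\in[0,1]$. The outside option has utility zero. A *population* is a distribution of types, and it does not depend on the policy. We write $A$ for the allocation, $\mathbf A\in\{0,1\}^K$ for its vector of indicators, and $Y=Y(W,A)$.

**Assumption 2.1 (Lottery Mechanism).** Each agent has independent uniform lottery numbers $\omega_1,\dots,\omega_K$, independent of her type and of $W$. At cutoffs $p\in[0,1]^K$ her lottery results are $b_k=\mathbf 1\{\omega_k\le p_k\}$. She submits a report $R$ from a finite set and receives $A=g(R,b)$, where $g$ is known. In equilibrium, enrollment at good $k$ is at most $q_k$, with equality if $p_k<1$.

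Reports with the same function $g(r,\cdot)$ are treated as one report.

**Example 1: Deferred Acceptance with Limited Lists.** A report is an ordered list of at most $L$ goods, possibly empty. The agent receives the first listed good with $b_k=1$ (Azevedo and Leshno, 2016). The mechanism is manipulable when $L<K$ (Haeringer and Klijn, 2009).

**Example 2: The Boston Mechanism.** Suppose good $k$ fills in round $t_k$. It admits those who apply earlier, rejects those who apply later, and uses $b_k$ in round $t_k$. This defines $g$, and our results concern equilibria with these filling rounds. If every good fills in the first round, we obtain Example 1 with $L=1$.

For a belief $\nu$ about $b$, let $\mu_{r,a}(\nu)$ be the probability that report $r$ yields allocation $a$, and put $\mu_r=(\mu_{r,1},\dots,\mu_{r,K})$. Let $\nu_\pi$ be the product distribution with means $\pi\in[0,1]^K$. We call $\pi$ the agent's *odds*, and write $\pi$ in place of $\nu_\pi$ as an argument.

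**Assumption 2.2 (Optimal Reports).** Agents know $p$. An agent with belief $\nu$ maximizes $u(W)\cdot\mu_r(\nu)$, breaking ties by a fixed order of reports. Each $u(w)$ has a continuous, compactly supported density $f_w$. With $y_{w,a}(u)=\mathbb E[Y(w,a)\mid u(w)=u]$, the products $y_{w,a}f_w$ are continuous.

This assumption replaces the policy invariance of reports in AR. It allows selection on outcomes, since utilities and potential outcomes may be dependent.

### 2.2 From Policy to Odds

Define the *response function*

$$F_w(\nu)=\big(D_w(\nu),U_w(\nu)\big)$$

as the mean of $(\mathbf A,Y)$ among agents with $W=w$ who correctly hold belief $\nu$. It is Lipschitz in $\nu$ (Lemma A.1) and does not depend on the policy.

When the lottery is hidden, everyone's odds equal $p$. Enrollment and welfare are then $\sum_w\lambda(w)F_w(p)$. Write $F=(D,U)$ for this sum at $\lambda_0$.

An equilibrium $p_0\in(0,1)^K$ is *regular* if $F$ is differentiable at $p_0$ and $J=\partial_pD(p_0)$ is invertible. Put $G=\nabla U(p_0)$. A local reform is $\lambda_\theta(w)=\lambda_0(w)(1+\theta s(w))$ with $\mathbb E[s(W)]=0$. Its direct effect on enrollment is $\Delta=\mathbb E[\mathbf A\,s(W)]$.

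By Lemma A.2, equilibria near $p_0$ exist for small $\theta$ and lie within $O(\theta)$ of $p_0$. Expanding the clearing condition gives $p(\theta)=p_0-\theta J^{-1}\Delta+o(\theta)$. The derivative of welfare, which is the estimand of Hu, Li and Wager (2022) and AR, is therefore

$$\mathrm{MPE}=\mathbb E[Y s(W)]-G^\top J^{-1}\Delta. \tag{1}$$

The difficulty is that $G$ and $J$ include the response of reports.

## 3 The Marginal Policy Effect

### 3.1 What a Hidden Lottery Identifies

The researcher knows $p_0$ and the distribution of $(W,\omega,R,A,Y)$. These data identify the derivatives that hold reports fixed:

$$J_0=\mathbb E\big[\mathbf A\,\nabla_p\log\mu_{R,A}(p_0)^\top\big],\qquad G_0=\mathbb E\big[Y\,\nabla_p\log\mu_{R,A}(p_0)\big].$$

There is no support problem, because $\mu_{r,a}(p_0)=0$ implies $\mu_{r,a}\equiv0$. When $J_0$ is invertible, put

$$\dot p_0=-J_0^{-1}\Delta,\qquad \mathrm{MPE}_0=\mathbb E[Ys(W)]+G_0\cdot\dot p_0 .$$

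This is the value given by the formula of AR.

The *menu* is the convex hull of the lotteries $\mu_r(p_0)$. Almost every agent chooses a vertex.

**Assumption 3.1 (Nondegenerate Menu).** The lotteries $\mu_r(p_0)$ are distinct, and none lies in the relative interior of an edge of the menu.

Orient each edge $e=(r,r')$ arbitrarily. Let $d_e(p)=\mu_{r'}(p)-\mu_r(p)$ and $d_e=d_e(p_0)$. Let $\bar\tau_e>0$ be the total variation distance between the two lotteries. The *wall* $\Omega_e$ is the $(K-1)$-dimensional cone of utilities for which both reports are optimal. The vector

$$\beta_e(u)=\frac{\nabla_p\,[u\cdot d_e(p)]\big|_{p=p_0}}{|d_e|}$$

measures how a change in cutoffs pushes an agent on the wall toward $r'$. The wall *moves* if $\beta_e(u)\cdot\dot p_0\ne0$ for some $u\in\Omega_e$. It *pivots* if this expression takes both signs on $\Omega_e$.

Call the baseline data *interior* if $Y$ is binary, every vertex report has positive probability under every $w$, $0<\mathbb E[Y\mid W,R,A]<1$, and $J_0$ is invertible. The *identified set* consists of the MPEs of all populations that generate these data and for which $p_0$ is regular.

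**Theorem 3.1 (The Sharp Identified Set).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold and the data are interior. The identified set consists exactly of the values of (1) at*

$$J=J_0+\sum_jM_j\,d_{e_j}\beta_{e_j}(u_j)^\top,\qquad G=G_0+\sum_jM_j\,\tau_j\,\beta_{e_j}(u_j), \tag{2}$$

*where the sums are finite, $u_j$ is in the relative interior of $\Omega_{e_j}$, $M_j\ge0$, $|\tau_j|\le\bar\tau_{e_j}$, and $J$ is invertible. In particular:*

*(a) The MPE is point identified if and only if no wall moves. It then equals $\mathrm{MPE}_0$.*

*(b) If some wall pivots, the identified set is $\mathbb R$.*

In (2), $M_j$ is a density of indifferent agents and $\tau_j$ is their gain in outcomes from switching. At a pivoting wall, two groups switch in opposite directions. Their effects on enrollment can cancel, so market clearing does not limit their size. Their effects on outcomes need not cancel.

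The condition in (a) is a first-order form of strategy-proofness. If best responses do not depend on $p$, no wall moves. Conversely, suppose that every $\beta_e$ vanishes on its wall throughout a ball of cutoffs on which the menu keeps the same edges. Then each $d_e(p)$ keeps its direction. These directions determine the set of utilities that choose each vertex, so best responses are constant on the ball.

### 3.2 Disclosure and the Equilibrium-Adjusted Outcome

A *disclosure rule* draws a signal $S$ from a distribution that depends only on $\omega$. The agent sees $S$ before reporting, and the researcher records it. If $\nu_{S,p}$ is her posterior about $b$, enrollment and welfare become $\sum_w\lambda(w)\,\mathbb E[F_w(\nu_{S,p})]$.

**Definition (The $m$-Ticket Rule).** For each good, the agent is shown $m$ independent uniform numbers, her *tickets*. One of them is her lottery number. It is selected uniformly and independently across goods, and she is not told which it is.

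Let $Z_k$ count her tickets for good $k$ that are at most $p_k$. Her posterior is exactly $\nu_{Z/m}$, and $Z$ has distribution

$$B_z(p)=\prod_{k=1}^K\binom m{z_k}p_k^{z_k}(1-p_k)^{m-z_k}.$$

The rule can be run without knowing the cutoffs. The case $m=1$ is full revelation, and large $m$ approaches a hidden lottery.

An *$\varepsilon$-pilot* gives tickets to a random share $\varepsilon$ of agents and tells the rest nothing. Each selected agent's $m$ is drawn independently from a distribution with unbounded support.

**Theorem 3.2 (Identification by Disclosure).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) Under the $m$-ticket rule, enrollment and welfare at any $(p,\lambda)$ equal $\sum_w\lambda(w)F^m_w(p)$, where*

$$F_w^m(p)=\sum_zB_z(p)\,F_w(z/m),\qquad F_w(z/m)=\mathbb E[(\mathbf A,Y)\mid W=w,Z=z]. \tag{3}$$

*One equilibrium in $(0,1)^K$ therefore identifies all equilibria of the ticket market, and their welfare, for every $\lambda$ and $q$.*

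*(b) Such an equilibrium is regular if and only if $\operatorname{Cov}(\mathbf A,Z)$ is invertible. The MPE of the ticket market is then*

$$\mathbb E[\Psi\,s(W)],\qquad \Psi=Y-v\cdot\mathbf A,$$

*where $v$ is the unique solution of $\operatorname{Cov}(Y-v\cdot\mathbf A,\,Z)=0$.*

*(c) Let $p_0$ be a regular equilibrium of the market without disclosure. For all small $\varepsilon>0$, the $\varepsilon$-pilot has an equilibrium whose cutoffs and welfare are within $O(\varepsilon)$ of the original ones. Its data identify every $F_w$ on $[0,1]^K$. They therefore identify the MPE of the market without disclosure, and all of that market's equilibria and their welfare for every $\lambda$ and $q$.*

The reason is that behavior conditional on $(W,Z)$ is policy invariant. A reform changes only how many agents hold each value of $(W,Z)$, and that dependence is known. Identification uses neither a model of preferences nor data on reports.

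For fixed $m$, (3) involves finitely many cell means. The delta method thus gives $\sqrt n$-consistent, asymptotically normal estimators of the ticket market's MPE, and of its welfare at any regular counterfactual equilibrium, from a random sample of size $n$.

### 3.3 How Much Disclosure Is Needed

From now on the target is the MPE of the original market, without disclosure. We measure a rule by the mutual information $I(S;b)$ between an agent's signal and her lottery results.

Fix the mechanism, $p_0$, $q$, $\lambda_0$ and $s$. For large $\Lambda$, let $\mathcal P(\Lambda)$ contain the populations satisfying Assumption 2.2 for which:

- $p_0$ is an equilibrium without disclosure, and $\|J^{-1}\|\le\Lambda$;
- each $F_w$ is $C^3$ on the ball of radius $1/\Lambda$ around $p_0$, with derivatives up to order three bounded by $\Lambda$.

Lemma A.2 gives a radius $\rho\le1/(2\Lambda)$ within which $p_0$ is the only equilibrium for every such population.

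A *design of size $\delta$* is a disclosure rule with $I(S;b)\le\delta$ at every $p$, under which every population in $\mathcal P(\Lambda)$ has an equilibrium within $\rho$ of $p_0$. The researcher sees the cutoffs and $n$ independent draws of $(W,S,\omega,R,A,Y)$ from such an equilibrium. Define

$$\mathcal R(n,\delta)=\inf\ \sup\ \mathbb E\big(\widehat{\mathrm{MPE}}-\mathrm{MPE}\big)^2 .$$

The infimum is over designs of size $\delta$ and estimators. The supremum is over populations in $\mathcal P(\Lambda)$ and their equilibria within $\rho$ of $p_0$.

**Theorem 3.3 (The Information Cost of Evaluation).** *Suppose Assumptions 2.1 and 3.1 hold, and a wall moves for some interior data that clear the market at $p_0$. For every large $\Lambda$ there are $c,C>0$ such that, for all large $n$ and all $0\le\delta\le n^{-1/3}$,*

$$c\,\min\Big\{1,\frac1{n\delta}\Big\}\ \le\ \mathcal R(n,\delta)\ \le\ C\,\min\Big\{1,\frac1{n\delta}\Big\}.$$

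*When $n\delta\ge1$, the upper bound is attained by $m=\lceil K/\delta\rceil$ tickets and a truncated version of the IV estimator in Theorem 3.2(b).*

Uniformly consistent estimation is therefore possible if and only if the total information $n\delta$ tends to infinity. The information given to each applicant may vanish. The lower bound covers all signals, including those that reveal a great deal to a few agents and those that correlate results across goods.

## 4 Examples

### 4.1 Deferred Acceptance with Limited Lists

In Example 1, each list is uniquely optimal for agents who find exactly its goods acceptable, in that order. So every report is a distinct vertex, and Assumption 3.1 holds. When all lists are used, $J_0$ has nonpositive off-diagonal entries and positive column sums, so it is invertible.

Write $p=p_0$ and $\ell_k=\dot p_{0,k}/p_k$. Suppose $L<K$. For any goods $k,l$ there is a wall between two lists that differ only in ending with $k$ or $l$. On it, $p_ku_k=p_lu_l$, and it moves unless $\ell_k=\ell_l$. Point identification thus fails whenever the $\ell_k$ are not all equal.

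Now take $K=3$, $L=2$ and $p_1<\min\{p_2,p_3\}$. The gain from listing $(1,2)$ instead of $(2,3)$ is

$$p_1(u_1-p_2u_2)-(1-p_2)p_3u_3 .$$

Normalize $p_3u_3=1$, put $x=p_1u_2$, and choose $u_1$ to make this gain zero. If $p_1/\min\{p_2,p_3\}<x<1$, then $u_1>u_2>u_3>0$ and $p_2u_2>p_3u_3$. These two lists are then the only optimal ones. The derivative of the gain along $\dot p_0$ is

$$(1-p_2)(\ell_1-\ell_3)+p_2\ell_2(1-x).$$

For $p=(1/4,1/2,1/2)$ and $\ell$ a nonzero multiple of $(1,4,2)$, it changes sign at $x=3/4$. The wall pivots, and it continues to do so under small changes in $p$ and $\ell$.

Every direction of $\ell$ arises from some data. For $s\ne0$, take $\Pr(R=r\mid W=w)=\Pr(R=r)+s(w)c_r$ with small $c_r$ summing to zero. This leaves $J_0$ fixed, while $\Delta=\mathbb E[s^2]\sum_rc_r\mu_r$ can be any small vector.

Hence the identified set is $\mathbb R$ on an open set of data. The same holds whenever $2\le L<K$: give $L-2$ further goods very large utilities, so that they head both lists, and make the remaining goods unacceptable.

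### 4.2 A Single Application

When $L=1$, disclosure identifies enough to evaluate a change of mechanism. Write $u_l^+=\max\{u_l,0\}$.

**Proposition 4.1 (Preferences and Outcomes).** *In Example 1 with $L=1$, consider an $\varepsilon$-pilot with cutoffs in $(0,1)^K$. For each $w$, each $k$ and each $a\in\{0,k\}$, it identifies the joint distribution of $Y(w,a)$ and $(u_l^+(w)/u_k(w))_{l\ne k}$ on the event $u_k(w)>0$.*

*Proof.* At odds $\pi=Z/m\in(0,1)^K$, almost every agent applies to $k$ exactly when $u_k>0$ and $u_l^+/u_k\le\pi_k/\pi_l$ for all $l\neq k$. The lottery then assigns her to $k$ or $0$ independently of her type. This reveals the joint distribution function at the ratios $\pi_k/\pi_l$, which are dense in the positive orthant. ∎

This is the usual argument for multinomial selection with a full-support instrument (see Lee and Salanié, 2018). Here the tickets create that instrument.

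Agents with no acceptable good reveal $Y(w,0)$ directly. Under deferred acceptance with any list length, the chosen lottery depends only on $u^+$ up to scale and excludes unacceptable goods. So the pilot identifies equilibrium outcomes under every list length. In a strategy-proof ordinal mechanism, by contrast, reports do not respond to odds, and disclosure reveals nothing further about preference intensities.

## 5 Applications and Extensions

### 5.1 A Single Finite Market

In a finite market the cutoffs are random, observations are dependent, and agents hedge against both the lottery and each other. We now allow for all three.

There are $n$ agents with independent types and policies. Good $k$ has $\lfloor nq_k\rfloor$ seats, with $0<q_k<1$. The mechanism is agent-proposing deferred acceptance with lists of length at most $L$, and smaller lottery numbers have priority. Each agent sees her type, her policy and $m\le n$ tickets per good.

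Let $\hat p_k$ be the largest lottery number admitted at $k$ if $k$ fills, and $1$ otherwise. Count $Z_i$ at $\hat p$, and put $\eta_n=\sqrt{\log n/n}$. Let $\mathcal H$ be the collection of functions of $(w,z,p)$ of the forms

$$\mathbf 1\{w=w'\},\qquad\mathbf 1\{w=w',z=z'\},\qquad (z_k-mp_k)/\sqrt m .$$

**Theorem 5.1 (Finite Markets).** *Suppose the population satisfies the distributional conditions of Assumption 2.2. Suppose also that, for each $k$ and $w$, a positive share of agents has $u_k>0>u_l$ for all $l\ne k$. There is a constant $C$, independent of $n$, $m$ and $\lambda$, such that in every Bayes–Nash equilibrium, with probability at least $1-C/n$,*

$$\Big|\frac1n\sum_i(\mathbf A_i,Y_i)\,H(W_i,Z_i,\hat p)-\sum_{w,z}\lambda(w)B_z(\hat p)F_w(z/m)\,H(w,z,\hat p)\Big|\le C\eta_n \tag{4}$$

*for all $H\in\mathcal H$.*

*Suppose further that $\lambda=\lambda_0$ and the population lies in $\mathcal P(\Lambda)$. On the same event, whenever $|\hat p-p_0|\le\rho$, the estimator of Theorem 3.3 satisfies*

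$$|\widehat{\mathrm{MPE}}-\mathrm{MPE}|\le C\Big(\sqrt{\frac{m\log n}n}+\frac1m\Big).$$

*If $p_0$ is the only equilibrium without disclosure, then $|\hat p-p_0|\le\rho$ on that event once $m$ and $n$ are large.*

The equilibrium may be mixed or asymmetric. The first kind of function in $\mathcal H$ shows that enrollment and welfare follow the continuum model under any policy. The second recovers the cell means in (3), and the third recovers the IV moments.

### 5.2 A Single Lottery Number

Suppose one lottery number serves all goods, and the baseline cutoffs satisfy $0<p_1<\dots<p_K<1$. Show $m$ tickets for that number, and let $Z_k$ count those at most $p_k$. The agent again faces the undisclosed market with cutoffs $Z/m$.

The increments of $Z$ are multinomial, and every nondecreasing $z\in\{0,\dots,m\}^K$ has positive probability. The multinomial score is an invertible linear function of $Z-mp$. The proof of Theorem 3.2 therefore applies, with the same IV formula and with counterfactual cutoffs restricted to $p_1\le\dots\le p_K$.

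### 5.3 Known Priority Scores

AR also raise the concern that agents who know their scores change their reports at the cutoffs. For the MPE, this case has a short solution.

Let $\omega$ be a vector of scores known to the agent and possibly correlated with her type. For each $w$ and $b$, let $\phi_{w,b}(\omega)$ be the density of $\omega$ given $W=w$, multiplied by the mean of $(\mathbf A,Y)$ that agents with these scores would have if they faced results $b$. Suppose each $\phi_{w,b}$ is continuous on $[0,1]^K$.

Then $F(p)=\sum_w\lambda_0(w)\int\phi_{w,b(\omega,p)}(\omega)\,d\omega$ is a sum of integrals over boxes with corner $p$. It is continuously differentiable, and $\partial_kF(p_0)$ is the left limit minus the right limit at $p_{0,k}$ of

$$x\mapsto f_{\omega_k}(x)\,\mathbb E[(\mathbf A,Y)\mid\omega_k=x],$$

where $f_{\omega_k}$ is the density of $\omega_k$. These discontinuities identify $J$ and $G$, and hence (1), without conditioning on reports.

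The argument relies on assignments being optimal ex post, as in Fack, Grenet and He (2019). It is consistent with the bounds of Bertanha, Luflade and Mourifié (2026), because the MPE does not condition on true preferences.

## 6 Conclusion

When the lottery is hidden, a single market identifies the marginal effect of a policy only if the policy leaves the margins between reports in place. Otherwise the data may say nothing about the effect. Partial disclosure of lottery numbers restores identification under the existing allocation rule and extends it to large reforms. For small information budgets, attainable precision is governed by the total information disclosed, and showing each number among decoys achieves the best possible rate.

## Appendix A: Perturbing the Market

Constants $C$ may change from line to line.

**Lemma A.1 (Nearly Optimal Reports).** *Fix $w$ and $\nu$. Let $R$ be an optimal report, and let $\tilde R$ be any random report whose expected utility is within $t$ of the optimum. Then $\mathbb E|\mu_{\tilde R}(\nu)-\mu_R(\nu)|\le Ct$, with $C$ independent of $\nu$. Consequently $F_w$ is Lipschitz in $\nu$.*

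*Proof.* Fix $r,r'$ with $d=\mu_{r'}(\nu)-\mu_r(\nu)\ne0$. The event $\{R=r,\tilde R=r'\}$ requires $|u\cdot d|\le t$. Since $f_w$ is bounded with compact support, this has probability at most $Ct/|d|$. Multiply by $|d|$ and sum over pairs.

A report optimal at $\nu'$ is within $C\|\nu-\nu'\|_1$ of optimal at $\nu$. Each $\mu_r$ is linear in $\nu$ and outcomes are bounded, so the second claim follows. ∎

**Lemma A.2 (Nearby Equilibria).** *Let $p_0$ be regular. There is a closed ball $\mathcal B\subset(0,1)^K$ of radius $\rho$ around $p_0$ on which*

$$|p-p_0|\le2\|J^{-1}\|\,|D(p)-q|.$$

*Every continuous $\tilde D$ with $\sup_{\mathcal B}|\tilde D-D|\le\rho/(2\|J^{-1}\|)$ satisfies $\tilde D(p)=q$ for some $p\in\mathcal B$. On $\mathcal P(\Lambda)$, $\rho$ can be chosen uniformly.*

*Proof.* Choose $\rho$ so that $|p-p_0-J^{-1}(D(p)-q)|\le|p-p_0|/2$ on $\mathcal B$. Bounded second derivatives make this choice uniform on $\mathcal P(\Lambda)$. The inequality follows. The map $p\mapsto p-J^{-1}(\tilde D(p)-q)$ sends $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. ∎

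**Lemma A.3 (Contribution of the Walls).** *Under Assumptions 2.1, 2.2 and 3.1, $F$ is differentiable at $p_0$, and*

$$J=J_0+\sum_e\int_{\Omega_e}d_e\,\beta_e^\top f\,d\sigma,\qquad G=G_0+\sum_e\int_{\Omega_e}\tau_e\,\beta_e\,f\,d\sigma .$$

*Here $\sigma$ is surface measure, $f=\sum_w\lambda_0(w)f_w$, and for $e=(r,r')$,*

$$\tau_e f=\sum_w\lambda_0(w)f_w\sum_{a=0}^Ky_{w,a}\,\big(\mu_{r',a}(p_0)-\mu_{r,a}(p_0)\big).$$

*Proof.* Let $h=p-p_0$. Changing the cutoffs with reports fixed contributes $(J_0h,\,G_0\cdot h)+o(|h|)$. It remains to count the agents who switch reports.

Any report optimal at $p$ is within $C|h|$ of optimal at $p_0$. Call reports with the latter property nearly optimal. Hoffman's (1952) bound says that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So if all reports in a set $T$ are nearly optimal for $u$, then $u$ is within $O(|h|)$ of the cone on which all of them are optimal at $p_0$.

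By Assumption 3.1, if $|T|\ge2$ and $T$ is not the pair of endpoints of an edge, the smallest face containing its lotteries has dimension at least two. The cone then has codimension at least two. After discarding a set of utilities of volume $O(|h|^2)$, each switcher therefore has exactly two nearly optimal reports. They form an edge $e=(r,r')$, and she lies within $O(|h|)$ of $\Omega_e$.

Write $u=u'+z\,d_e/|d_e|$ with $u'\perp d_e$. For $z=O(|h|)$,

$$u\cdot d_e(p)/|d_e|=z+\beta_e(u')\cdot h+O(|h|^2).$$

The switchers have $z$ between $0$ and $-\beta_e(u')\cdot h$, up to an error $O(|h|^2)$. They move to $r'$ if $\beta_e(u')\cdot h>0$, and to $r$ otherwise. For small $h$, all such agents switch if $u'$ is in the relative interior of $\Omega_e$, and none switches along $e$ if $u'\notin\Omega_e$. The relative boundary is $\sigma$-null.

A switch to $r'$ changes the lottery by $d_e+O(|h|)$. Integrate over $z$ using the continuity of $f_w$ and $y_{w,a}f_w$, and then over $u'$ by dominated convergence. This gives the stated terms with remainder $o(|h|)$. ∎

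## Appendix B: Identification

### B.1 Proof of Theorem 3.1

**Every population has the form (2).** In Lemma A.3 we have $|\tau_e|\le\bar\tau_e$, and the integrals may be restricted to relative interiors. In finite dimensions, an integral of a function with values in a convex cone belongs to that cone. So $(J-J_0,G-G_0)$ is a finite sum as in (2).

**Every instance of (2) is attained.** Merge repeated points $u_j$ by adding their masses and taking the weighted average of their gains. In the coordinates $(u',z)$ of the wall $\Omega_{e_j}$, define the *bump*

$$\zeta_j(u)=M_j\,\chi_j(u'-u_j)\,\kappa(z/\epsilon).$$

Here $\chi_j$ is a smooth symmetric probability density with small support, and $\kappa\ge0$ is smooth and compactly supported with $\kappa(0)=1$.

For small supports and small $\epsilon$, the bumps are disjoint, and on the support of $\zeta_j$ only the two reports of $e_j$ can be optimal. Their total mass is $O(\epsilon)$. Since $\beta_{e_j}$ is linear,

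$$\int_{\Omega_{e_j}}\beta_{e_j}\zeta_j\,d\sigma=M_j\beta_{e_j}(u_j).$$

Give the agents in bump $j$ binary outcomes with constant means, chosen so that their gain from switching is $\tau_j$. This is possible because $|\tau_j|\le\bar\tau_{e_j}$.

For each $w$, let $f_w$ be the sum of these bumps and one further smooth component for each vertex $r$. Place that component in a compact set where $r$ is uniquely optimal, away from the bumps. Choose its mass to match $\Pr(R=r\mid W=w)$, and its constant outcome means to match $\mathbb E[Y\mid W=w,R=r,A=a]$.

The data are interior and the bumps have mass $O(\epsilon)$. So for small $\epsilon$ these masses are positive and these means lie in $(0,1)$. The resulting population generates the data, and Lemma A.3 gives (2).

**Part (a).** If no wall moves, every instance of (2) satisfies $J\dot p_0=-\Delta$ and $G\cdot\dot p_0=G_0\cdot\dot p_0$. Hence $\mathrm{MPE}=\mathrm{MPE}_0$.

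If wall $e$ moves, pick $u_*$ in its relative interior with $\beta_e(u_*)\cdot\dot p_0\ne0$. Use one term in (2), with a small mass $M>0$. Then $J$ is invertible, and $\dot p=-J^{-1}\Delta$ satisfies $\beta_e(u_*)\cdot\dot p\ne0$. The MPE is

$$\mathbb E[Ys(W)]+G_0\cdot\dot p+M\tau\,\beta_e(u_*)\cdot\dot p,$$

which covers a nondegenerate interval as $\tau$ varies.

**Part (b).** Pick $u_+,u_-$ in the relative interior of the pivoting wall, at which $\beta_e\cdot\dot p_0$ is positive and negative respectively. For $M>0$, give them masses $M/|\beta_e(u_\pm)\cdot\dot p_0|$. Then $J\dot p_0=-\Delta$.

The matrix $J-J_0$ is $M$ times a matrix of rank at most one. So $\det J$ is affine in $M$ and nonzero at $M=0$, and $J$ is invertible for all but at most one $M$. The MPE equals $\mathrm{MPE}_0+M(\tau_+-\tau_-)$, which takes every real value. ∎

### B.2 Proof of Theorem 3.2

Given the tickets, the $b_k$ are independent with means $Z_k/m$. The tickets are independent of the type and of $W$. So at any cutoffs, the mean of $(\mathbf A,Y)$ given $W=w$ and $Z=z$ is $F_w(z/m)$. This proves (3). At interior cutoffs every cell has positive probability, which proves (a).

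For (b), differentiating the binomial probabilities gives $\partial_kB_z(p)=B_z(p)\,\xi_k$, where

$$\xi_k=\frac{z_k-mp_k}{p_k(1-p_k)}. \tag{5}$$

The derivatives of the ticket market are thus $J=\mathbb E[\mathbf A\xi^\top]$ and $G=\mathbb E[Y\xi]$. The vector $\xi$ is a rescaling of $Z-\mathbb EZ$. So $J$ is invertible exactly when $\operatorname{Cov}(\mathbf A,Z)$ is, and the IV equation reads $J^\top v=G$. Substitution in (1) proves (b).

For (c), enrollment and welfare in the pilot are continuous in $p$ and uniformly within $C\varepsilon$ of $F(p)$. Lemmas A.1 and A.2 give the first claim. In that equilibrium, conditioning on $(W,m,Z)$ identifies $F_w(z/m)$ for every $z$ and for arbitrarily large $m$. These points are dense in the cube, and $F_w$ is continuous. ∎

## Appendix C: Proof of Theorem 3.3

### C.1 Upper Bound

The functions $F_w^m$ are Bernstein polynomials, and the following estimate is classical.

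**Lemma C.1.** *Uniformly over $\mathcal P(\Lambda)$ and $|p-p_0|\le\rho$,*

$$|F_w^m(p)-F_w(p)|+\|\partial_pF_w^m(p)-\partial_pF_w(p)\|\le C/m .$$

*Proof.* Multiply $F_w$ by a smooth cutoff function to obtain $\tilde F$, bounded in $C^3$ on the cube and equal to $F_w$ within $3/(4\Lambda)$ of $p_0$. By Hoeffding's inequality, $Z/m$ leaves that ball with probability at most $Ce^{-cm}$. By (5), replacing $F_w$ with $\tilde F$ changes the polynomial and its derivative by at most $Cme^{-cm}$.

We have $\tilde F^m(p)=\mathbb E\tilde F(Z/m)$. Differentiating the binomial sum gives $\partial_k\tilde F^m(p)=\mathbb E\,\partial_k\tilde F(Z'/m)$. Here $Z'$ agrees with $Z$ except that $Z_k'$ is the sum of independent $\mathrm{Bin}(m-1,p_k)$ and uniform $[0,1]$ variables.

Both $Z/m-p$ and $Z'/m-p$ have means and second moments $O(1/m)$. Second-order Taylor expansions of $\tilde F$ and $\partial_k\tilde F$ complete the proof. ∎

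The MPE is bounded on $\mathcal P(\Lambda)$. If $n\delta<1$, it suffices to disclose nothing and report zero. Otherwise take $m=\lceil K/\delta\rceil$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives

$$I(S;b)\le\sum_{k:\,0<p_k<1}\frac{\mathbb E(Z_k/m-p_k)^2}{p_k(1-p_k)}\le\frac Km\le\delta .$$

Since $m\ge n^{1/3}$, Lemmas C.1 and A.2 show that for large $n$ the ticket market has an equilibrium within $\rho$ of $p_0$. Every such equilibrium is within $C/m$ of $p_0$.

Let $T=(\mathbb E[Ys(W)],\Delta,G,J)$ collect the inputs of (1) for the original market. Let $\hat T$ be the sample mean of $(Ys(W),\,\mathbf As(W),\,Y\xi,\,\mathbf A\xi^\top)$. Lemma C.1 gives $|\mathbb E\hat T-T|\le C/m$. Since $\mathbb E|\xi|^2\le Cm$, the entries of $\hat T$ have variance at most $Cm/n$.

The values of $T$ on $\mathcal P(\Lambda)$ form a bounded set on which $\|J^{-1}\|\le\Lambda$. So there is a globally Lipschitz function $\Phi$ that equals (1) on a neighborhood of this set. The truncated IV estimator $\widehat{\mathrm{MPE}}=\Phi(\hat T)$ has mean squared error at most

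$$C\Big(\frac mn+\frac1{m^2}\Big)\le\frac{C'}{n\delta},$$

where the last step uses $\delta^3\le1/n$.

### C.2 Lower Bound

**Step 1: A family of populations.** Take the utility densities constructed for Theorem 3.1(a), with one bump at a point $u_*$ on a moving wall $e=(r,r')$. Thus $J$ is invertible and $\beta_e(u_*)\cdot\dot p\ne0$. Choose a good $k$ with $d_{e,k}\ne0$, and put

$$\varphi(u)=\chi(u'-u_*)\,\psi'(z).$$

Here $\chi$ is a smooth symmetric density, and $\psi$ is smooth and compactly supported with $\psi(0)=0$ and $\psi'(0)=1$. Choose the supports so small that the bump is bounded away from zero on the support of $\varphi$. The integral of $\varphi$ on each side of the wall is zero.

In population $P_t$, outcomes are binary with

$$y_{w,k}=\tfrac12+t\varphi/f_w,\qquad y_{w,a}=\tfrac12\quad(a\ne k),$$

where the ratio is zero off the support of $\varphi$. This is well defined for $|t|\le t_0$, with $t_0$ small. All $P_t$ have the same utilities, and hence the same equilibria under any design.

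For odds near $p_0$, agents outside the bump keep their reports. Agents in the bump are divided between $r$ and $r'$ by a smoothly moving hyperplane. So $F_w$ is smooth near $p_0$, uniformly in $t$, and every $P_t$ lies in $\mathcal P(\Lambda)$ for large $\Lambda$.

Without disclosure, the data do not depend on $t$. Lemma A.3 therefore gives

$$\mathrm{MPE}(P_t)-\mathrm{MPE}(P_0)=t\,d_{e,k}\,\beta_e(u_*)\cdot\dot p, \tag{6}$$

a nonzero multiple of $t$.

**Step 2: Information at a given belief.** For any belief $\nu$, product or not, let $V_x(\nu)$ be the set of utilities that choose report $x$. We claim that

$$\sum_x\frac{\big(\int_{V_x(\nu)}\varphi\big)^2}{\int_{V_x(\nu)}f_w}\le C\,\|\nu-\nu_{p_0}\|_1^2, \tag{7}$$

with $0/0=0$. By Cauchy–Schwarz, the left side is always at most $\int\varphi^2/f_w\le C$. This proves (7) outside any fixed neighborhood of $\nu_{p_0}$.

Inside a small neighborhood, only $V_r(\nu)$ and $V_{r'}(\nu)$ meet the support of $\varphi$, and their probabilities are bounded below. On that support they differ from the baseline sets by a region of volume at most $C\|\nu-\nu_{p_0}\|_1$. The baseline integrals of $\varphi$ vanish, so (7) follows.

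**Step 3: Beliefs stay near the baseline.** Fix a design of size $\delta$ and an equilibrium $p$ within $\rho$ of $p_0$. Pinsker's inequality gives $\mathbb E\|\nu_{S,p}-\nu_p\|_1^2\le2\delta$. Market clearing and Lemma A.1 give

$$|D(p)-q|=|D(\nu_p)-\mathbb E D(\nu_{S,p})|\le C\sqrt\delta .$$

By Lemma A.2, $|p-p_0|\le C\sqrt\delta$. Hence $\mathbb E\|\nu_{S,p}-\nu_{p_0}\|_1^2\le C\delta$.

**Step 4: Testing.** The distribution of $(W,S,\omega,R,A)$ does not depend on $t$. Given these variables, $Y$ is Bernoulli with mean

$$\tfrac12+t\,\mathbf 1\{A=k\}\,\frac{\int_V\varphi}{\int_Vf_W},\qquad V=V_R(\nu_{S,p}).$$

By (7) and Step 3, the $\chi^2$ divergence of one observation under $P_t$ from one under $P_0$ is at most $Ct^2\delta$. The Kullback–Leibler divergence between the samples is then at most $Cnt^2\delta$.

Take $t=\min\{t_0,(n\delta)^{-1/2}\}$, so that this divergence is bounded. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) says that every estimator then has mean squared error at least a constant times the squared gap (6), under one of the two populations. This is at least $c\min\{1,1/(n\delta)\}$. ∎

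## Appendix D: Proof of Theorem 5.1

Fix an equilibrium. We may assume $n$ is large enough that each good has between $1$ and $n-1$ seats.

For any $p$, let $O_i(p)=(\mathbf A_i(p),Y_i(p))$ be what agent $i$ would obtain from her equilibrium report at cutoffs $p$, and let $Z_i(p)$ be her ticket count. These processes are independent across agents. Deferred acceptance gives each agent the first listed good whose realized cutoff she passes, so $(\mathbf A_i,Y_i)=O_i(\hat p)$. Put $\bar D(p)=n^{-1}\sum_i\mathbb E\mathbf A_i(p)$.

**Step 1: Uniform concentration.** For $H\in\mathcal H$, let $X_i(p)=O_i(p)H(W_i,Z_i(p),p)$. These variables have uniformly sub-Gaussian tails, because $O_i$ is bounded and $H$ is an indicator or a centered binomial divided by $\sqrt m$.

Take a grid of cutoffs with mesh $n^{-6}$. The grid and $\mathcal H$ both have size polynomial in $n$. A union bound shows that, with probability at least $1-n^{-2}$,

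$$\Big|\frac1n\sum_i\big(X_i(p)-\mathbb EX_i(p)\big)\Big|\le C\eta_n \tag{8}$$

for all grid points and all $H$.

There are at most $n^2$ tickets for each good. With probability at least $1-Kn^{-2}$, no grid interval contains two tickets for the same good. Rounding $p$ to the grid then changes the ticket counts or lottery results of at most $K$ agents. So it changes the sample average by at most $C\sqrt m/n\le C\eta_n$. It changes the expectations by at most $Cm^{3/2}n^{-6}$.

Thus (8) holds for all $p$ and $H$ on an event $\mathcal E$ of probability at least $1-Cn^{-2}$. Applying the same argument to the agents other than $i$ gives an event $\mathcal E_i$ with the same probability bound, independent of $i$'s type, policy, tickets and lottery numbers. On $\mathcal E_i$, realized demand is uniformly within $C\eta_n$ of $\bar D$, whatever $i$ reports.

**Step 2: Agents who want one good list only that good.** Consider an agent with $u_k>0>u_l$ for all $l\ne k$. Truthful reporting is optimal ex post under deferred acceptance (Dubins and Freedman, 1981), and her truthful list $(k)$ is allowed. Her equilibrium report must therefore do as well almost surely.

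With positive probability she has the best number at every good. She then receives her first listed good, so her list must begin with $k$.

Suppose it continues with $l$. With positive probability, all other agents also want only $k$, beat her at $k$, and lose to her at $l$. They all list $k$ first, so she receives $l$, which is worse than the outside option. Her list is therefore $(k)$.

**Step 3: The cutoffs concentrate.** Say that $p$ is $\eta$-clearing if $\bar D_k(p)\le q_k+\eta$ for all $k$, and $\bar D_k(p)\ge q_k-\eta$ whenever $p_k<1$. Let $p,p'$ be $\eta$-clearing, and put $\mathcal K=\{k:p_k>p_k'\}$.

Anyone assigned to $\mathcal K$ at $p'$ is still assigned to $\mathcal K$ at $p$. In addition, the agents of Step 2 who want $k\in\mathcal K$ and have $\omega_k\in(p'_k,p_k]$ become assigned. If $\alpha>0$ bounds their shares from below, then

$$\alpha\sum_{k\in\mathcal K}(p_k-p_k')\le\sum_{k\in\mathcal K}\big(\bar D_k(p)-\bar D_k(p')\big)\le2K\eta .$$

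By symmetry, $\|p-p'\|_\infty\le2K\eta/\alpha$.

The realized cutoffs are $C\eta_n$-clearing on $\mathcal E$, and on $\mathcal E_i$ for every report of $i$. In all these cases they lie in one nonrandom box $Q$ with sides at most $C\eta_n$.

**Step 4: Reports are nearly optimal at the ticket odds.** Let $N_i$ count agent $i$'s tickets, over all goods, that fall in the corresponding side of $Q$. Put $t_i=N_i/m+n^{-2}$, and fix $p\in Q$.

Given her information, with probability at least $1-Ct_i$ the event $\mathcal E_i$ holds and none of her true numbers is among these tickets. Every report $r$ then yields $g(r,b(\omega_i,p))$. So her equilibrium report is within $Ct_i$ of optimal at odds $Z_i(p)/m$. Lemma A.1 gives

$$\big|\mathbb E[O_i(p)\mid W_i,\text{tickets}]-F_{W_i}(Z_i(p)/m)\big|\le Ct_i .$$

Each ticket falls in its side of $Q$ with probability at most $C\eta_n$. Conditional on that event, $\mathbb E|H|\le C$, since only one of the independent tickets is restricted. Therefore $\mathbb E[t_i|H|]\le C\eta_n$.

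It follows that, for every $p\in Q$, $\mathbb EX_i(p)$ is within $C\eta_n$ of the sum over $(w,z)$ in (4) evaluated at $p$. Combining this with (8) at $p=\hat p$ proves (4).

**Step 5: The estimator.** If $|\hat p-p_0|\le\rho$, all goods fill. Then (4) and Lemma C.1 give $|D(\hat p)-q|\le C(\eta_n+1/m)$, and Lemma A.2 gives the same bound for $|\hat p-p_0|$. By (4), (5) and Lemma C.1,

$$|\hat T-T|\le C(\sqrt m\,\eta_n+1/m).$$

Since $\Phi$ is Lipschitz, the error bound follows.

Finally, Lemma A.1 implies $\sup_p|F_w^m(p)-F_w(p)|\le C/\sqrt m$. So on $\mathcal E$, the cutoffs $\hat p$ clear the market without disclosure up to $C(\eta_n+m^{-1/2})$. By continuity, any limit of such points as $m,n\to\infty$ is an equilibrium. If $p_0$ is the only one, compactness gives $|\hat p-p_0|\le\rho$ for all large $m$ and $n$. ∎
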